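\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EW}{\overline{W}}
\newcommand{\EU}{\overline{U}}
\newcommand{\VoI}{\mathrm{VoI}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\fmc}{f^{\mathrm{mc}}}

\title{A Short Proof of Tight Bounds on the Value of Informing in Coverage Games with Marginal Contribution Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal about an uncertain environment changes the equilibria of a distributed system, for better or for worse.
Ferguson, Paccagnan, and Marden bounded this change in maximum coverage problems with nonnegative random resource values, where each agent is paid its marginal contribution.
A public signal with $m$ messages multiplies the expected welfare of the best pure equilibrium by a factor in $[1,m]$, and that of the worst by a factor in $[1/2,2m]$.
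We give a short proof of their theorem that uses only union bounds and the definition of equilibrium, and invokes no earlier efficiency result.
The proof also improves $2m$ to $m+1$.
For every $m\ge2$, a single family of two-agent games attains all four resulting bounds exactly.
\end{abstract}

\section{Introduction}

An operator who delegates decisions to a team of agents must also decide what to tell them.
Accurate information lets each agent make a better choice, but it can also stabilize a poor joint choice.
It is therefore useful to know how far a message can move the performance of the team in either direction.

We study this question in maximum coverage problems, where agents choose sets of resources and the system collects the value of their union~\cite{Gairing,Ramaswamy}.
Ferguson, Paccagnan, and Marden~\cite{FPM} let the values be random and, in the spirit of Bayesian persuasion~\cite{KG}, let the operator broadcast one of $m$ messages.
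Their \emph{value-of-informing} is the ratio of equilibrium welfare with the message to equilibrium welfare without it.
For marginal contribution utilities, their main theorem places this ratio in $[1,m]$ for the best pure equilibria and in $[1/2,2m]$ for the worst.
They show that every bound other than $2m$ is tight.

Their proof, the only one known to us, has four ingredients.
It splits the Bayesian game into deterministic games at the posterior means.
It compares these games through the convexity, homogeneity, and monotonicity of the optimal welfare.
It passes from optima to equilibria by citing the price of stability~\cite{Ramaswamy} and the price of anarchy~\cite{Vetta}.
Finally, it reaches the constant $1/2$ through a two-parameter limit.

The proof given here drops the splitting, the convex analysis, and the limit, and replaces the two citations by one line each.
We regard a strategy as the set of state--resource pairs that it covers.
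An uninformed allocation is then one informed strategy, and an informed strategy is contained in the union of $m$ uninformed allocations.
At an equilibrium, no alternative can add more than the welfare already achieved.
Using this fact once gives the bound $1/2$, and using it $m$ times gives $m+1$ in place of $2m$.
We show that $m+1$ is the exact constant for every $m\ge2$, which to our knowledge is new.

The tools are old.
The inequality in our Lemma~\ref{lem} is the core of Vetta's argument~\cite{Vetta}, later abstracted as smoothness by Roughgarden~\cite{Roughgarden}; see~\cite{Syrgkanis,Fujii} for Bayesian versions.
That $m$ messages improve a nonnegative optimum at most $m$-fold is familiar in information leakage~\cite{Alvim} and in auction signaling~\cite{DIR}.
Nachbar and Xu~\cite{NX} use the price of anarchy to bound a different ratio, the advantage of optimal signaling over full revelation.
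Our contribution is to apply Vetta's inequality directly between informed and uninformed equilibria.
The equilibrium's own welfare is then counted once rather than $m$ times, which both shortens the proof and sharpens the bound.

\section{Problem Formulation}

\subsection{Coverage Problems}
We use the model of~\cite{FPM}.
There is a finite resource set $\R$ and a set of agents $N=\{1,\dots,n\}$.
Agent $i$ chooses $a_i$ from a nonempty family $\A_i\subseteq2^{\R}$.
Write $\A=\A_1\times\dots\times\A_n$ and $G=(N,\R,\A)$.
Given values $v\in\mathbb{R}_{\ge0}^{\R}$, an allocation $a\in\A$ has welfare
\[
W(a;v)=\sum_{r\in\cup_i a_i}v_r .
\]

\subsection{Local Objectives}
A utility rule $f:\mathbb{N}\to\mathbb{R}$ gives agent $i$ the payoff
\[
U_i(a;v)=\sum_{r\in a_i}v_r f(|a|_r),
\]
where $|a|_r$ counts the agents that cover $r$.
The \emph{marginal contribution} rule $\fmc$ has $\fmc(1)=1$ and vanishes elsewhere.
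It pays an agent for the resources that it alone covers.

\subsection{Signals and the Value-of-Informing}
Let the state $v$ be a discrete random vector with prior $\mu_0$, support $\V$, and finite mean.
Its coordinates may be correlated.
A signaling policy is a partition $\Pi=\{\pi_1,\dots,\pi_m\}$ of $\V$ into $m=|\Pi|$ nonempty cells, and all agents are told the cell $\pi(v)$ that contains $v$.

In the \emph{informed game}, a strategy of agent $i$ is a map $\alpha_i:\Pi\to\A_i$.
In the \emph{uninformed game}, only constant maps are allowed, so a joint strategy is just an allocation.
In both games, $\EU_i(\alpha)$ and $\EW(\alpha)$ denote expected payoff and expected welfare.
An \emph{equilibrium} is a joint strategy $\alpha$ such that
\[
\EU_i(\alpha)\ge\EU_i(\beta_i,\alpha_{-i})
\]
for every agent $i$ and every strategy $\beta_i$ allowed in that game.
Thus all equilibria are pure.
With $\mathrm{BNE}$ and $\mathrm{NE}$ denoting the informed and uninformed equilibria, the two values of informing are
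\[
\VoI^+=\frac{\max_{\alpha\in\mathrm{BNE}}\EW(\alpha)}{\max_{a\in\mathrm{NE}}\EW(a)},\quad
\VoI^-=\frac{\min_{\alpha\in\mathrm{BNE}}\EW(\alpha)}{\min_{a\in\mathrm{NE}}\EW(a)} .
\]
We assume that some allocation has positive expected welfare, since otherwise both ratios are $0/0$.

\section{Main Results}

In Section~\ref{sec:mc} we prove the main theorem of~\cite{FPM} in a sharper form.
In Section~\ref{sec:gen} we recover their bounds for general utility rules.

\subsection{Marginal Contribution Utilities}\label{sec:mc}

\begin{theorem}\label{thm:mc}
Let $(G,\mu_0,\Pi)$ be as above, with utility rule $\fmc$ and $m=|\Pi|$. Then
\begin{subequations}
\begin{align}
1&\le\VoI^+\le m,\label{eq:best}\\
1/2&\le\VoI^-\le m+1.\label{eq:worst}
\end{align}
\end{subequations}
For every $m\ge2$, each of the four bounds is attained by an instance with two agents.
For $m=1$, both ratios equal $1$.
\end{theorem}

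Since $m+1\le2m$, this contains \cite[Theorem~1]{FPM}, including its tightness claims.
It also shows that the bound $2m$ is not tight for any $m$.

For the proof, give each set $X\subseteq\V\times\R$ the weight
\[
w(X)=\sum_{(x,r)\in X}\mu_0(x)\,x_r .
\]
Identify a strategy $\alpha_i$ with the set $\{(x,r):r\in\alpha_i(\pi(x))\}$, and put $C(\alpha)=\bigcup_i\alpha_i$ and $C(\alpha_{-i})=\bigcup_{j\ne i}\alpha_j$.
Under $\fmc$, the definitions of welfare and payoff become
\begin{equation}\label{eq:sets}
\EW(\alpha)=w(C(\alpha)),\quad
\EU_i(\alpha)=w(\alpha_i\setminus C(\alpha_{-i})).
\end{equation}

\begin{lemma}\label{lem}
In either game under $\fmc$, every maximizer of $\EW$ is an equilibrium.
If $\alpha$ is an equilibrium and $\beta$ is any joint strategy of the same game, then
\begin{equation}\label{eq:key}
w(C(\beta)\setminus C(\alpha))\le\EW(\alpha).
\end{equation}
\end{lemma}

\begin{proof}
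The first claim holds because $\EW(\alpha)-\EU_i(\alpha)=w(C(\alpha_{-i}))$ does not depend on $\alpha_i$.
For the second,
\begin{align*}
w(C(\beta)\setminus C(\alpha))
&\le\textstyle\sum_i w(\beta_i\setminus C(\alpha_{-i}))\\
&\le\textstyle\sum_i w(\alpha_i\setminus C(\alpha_{-i}))\le\EW(\alpha).
\end{align*}
The first step is a union bound, and the second is the equilibrium condition.
The third holds because the sets $\alpha_i\setminus C(\alpha_{-i})$ are disjoint subsets of $C(\alpha)$.
\end{proof}

In particular, equilibria exist.
They have positive welfare, because \eqref{eq:key} gives $\EW(\beta)\le2\EW(\alpha)$.

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:mc}:}
For an informed joint strategy $\alpha$, let $\alpha^k=\alpha(\pi_k)\in\A$, viewed as an allocation played in every state.
In each state $\alpha$ agrees with some $\alpha^k$, so
\begin{equation}\label{eq:cover}
C(\alpha)\subseteq C(\alpha^1)\cup\dots\cup C(\alpha^m).
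\end{equation}

\noindent\textit{Best-case equilibrium} --
Let $a$ and $\alpha$ maximize $\EW$ in the uninformed and informed games.
By Lemma~\ref{lem}, they are best equilibria.
Since $a$ is also an informed joint strategy, \eqref{eq:cover} gives
\begin{equation}\label{eq:opt}
\EW(a)\le\EW(\alpha)\le\textstyle\sum_{k}\EW(\alpha^k)\le m\EW(a).
\end{equation}
This proves \eqref{eq:best}.

\smallskip
\noindent\textit{Worst-case equilibrium} --
Let $a$ and $\alpha$ be any uninformed and informed equilibria.
Applying \eqref{eq:key} at $\alpha$, with $\beta=a$, gives
\[
\EW(a)\le\EW(\alpha)+w(C(a)\setminus C(\alpha))\le2\EW(\alpha).
\]
Using \eqref{eq:cover} and applying \eqref{eq:key} at $a$, with $\beta=\alpha^1,\dots,\alpha^m$, gives
\begin{align*}
\EW(\alpha)&\le\EW(a)+\textstyle\sum_k w(C(\alpha^k)\setminus C(a))\\
&\le(m+1)\EW(a).
\end{align*}
This proves \eqref{eq:worst}.

\smallskip
\noindent\textit{Tightness} --
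If $m=1$, the two games coincide.
For $m\ge2$, take $\R=\{0,1,\dots,m\}$ and $m$ equally likely states, which $\Pi$ reveals fully.
In state $k\in\{1,\dots,m\}$, resource $k$ is worth $1$, resource $0$ is worth a constant $c$, and the others are worth nothing.
Agent~1 picks any one resource.
Agent~2 picks either $\emptyset$ or a fixed set $S$.

\smallskip
(i) Let $c=0$ and $S=\{0\}$.
The optimal welfare is $1/m$ without the signal and $1$ with it, so $\VoI^+=m$.

\smallskip
(ii) Let $c=1$ and $S=\{1,\dots,m\}$.
Without the signal, agent~1 earns $1$ from resource $0$ and at most $1/m$ from any other.
In equilibrium it therefore picks $0$, and agent~2 then picks $S$.
The welfare is $2$, which is all the value there is, so $\VoI^+=1$.
With the signal, let agent~1 pick $k$ in state $k$ and let agent~2 pick $\emptyset$.
Agent~1 earns its largest possible payoff, and $S$ would earn agent~2 nothing.
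This is an equilibrium of welfare $1$, so $\VoI^-=1/2$ by \eqref{eq:worst}.

\smallskip
(iii) Let $c=1/m$ and $S=\{0\}$.
Without the signal, all resources have mean value $1/m$, so $(\{0\},\emptyset)$ is an equilibrium of welfare $1/m$.
With the signal, agent~1 must pick $k$ in state $k$, since $1>1/m$, and agent~2 must then pick $S$.
The only informed equilibrium has welfare $1+1/m$, so $\VoI^-=m+1$ by \eqref{eq:worst}.
\hfill$\square$

\medskip
Instance (i) is the example of~\cite{FPM} with an irrelevant second agent.
Instances (ii) and (iii) adapt the usual two-agent example for the price of anarchy, which \cite{FPM} also perturbs to approach $1/2$.

The proof of the inequalities does not need the signal to be public.
Suppose each agent observes its own partition of $\V$ into at most $m$ cells.
Let $\alpha_i^k$ be the action of agent $i$ on its $k$th cell, chosen arbitrarily in $\A_i$ if there is no such cell.
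Then \eqref{eq:sets}--\eqref{eq:cover} still hold, and so do \eqref{eq:best} and \eqref{eq:worst}, although there may be $m^n$ combinations of messages.

\subsection{General Utility Rules}\label{sec:gen}

For completeness, we also derive \cite[Theorem~2]{FPM}.
Its constants are defined through deterministic games, so here we do use the splitting of \cite[Lemma~1]{FPM}, which we reprove.
The only change from their approach is that \eqref{eq:opt} replaces the convex analysis.

For any rule $f$ and fixed values $x$, an equilibrium exists: any maximizer of Rosenthal's potential $\sum_r x_r\sum_{j=1}^{|a|_r}f(j)$ is one~\cite{Rosenthal}.
Let $\mathrm{PoS}(x)$ and $\mathrm{PoA}(x)$ be the best and worst equilibrium welfare divided by the optimal welfare.
Set both to $1$ if the optimum is $0$.

\begin{theorem}[\cite{FPM}]\label{thm:gen}
Fix a public policy $\Pi$ with $m$ cells and any rule $f$.
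Let $\psi$ and $\rho$ be the infima of $\mathrm{PoS}$ and $\mathrm{PoA}$ over $\mathrm{conv}(\V)$. Then
\[
\psi\le\VoI^+\le m/\psi,\qquad\rho\le\VoI^-\le m/\rho,
\]
provided $\psi>0$ and $\rho>0$, respectively.
(If a constant is zero, its bounds are vacuous.)
\end{theorem}

\noindent\textit{Proof of Theorem~\ref{thm:gen}:}
Let $O_0$ and $O_\Pi$ be the maxima of $\EW$ in the uninformed and informed games.
They do not depend on $f$, so \eqref{eq:opt} gives $1\le O_\Pi/O_0\le m$.

Put $p_k=\mu_0(\pi_k)>0$ and $v^k=\mathbb{E}[v\mid\pi_k]$, which lies in $\mathrm{conv}(\V)$.\footnote{This is immediate for a finite cell. For an infinite cell, if $v^k\notin\mathrm{conv}(\pi_k)$, proper separation in finite dimensions gives a linear $\ell$ with $\ell(x)\ge\ell(v^k)$ on $\pi_k$, strictly at some point. Averaging over $\pi_k$ yields the contradiction $\ell(v^k)>\ell(v^k)$.}
By linearity in the values,
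\begin{align*}
\EU_i(\alpha)&=\textstyle\sum_kp_kU_i(\alpha^k;v^k),\\
\EW(\alpha)&=\textstyle\sum_kp_kW(\alpha^k;v^k).
\end{align*}
The actions on different cells are chosen freely and enter different terms.
Hence $\alpha$ is an equilibrium (respectively, optimal) exactly when each $\alpha^k$ is an equilibrium (respectively, optimal) for the values $v^k$.
Summing over $k$, the best informed equilibrium has welfare in $[\psi O_\Pi,O_\Pi]$, and the worst has welfare in $[\rho O_\Pi,O_\Pi]$.
The one-cell partition gives the same statements for the uninformed game, with $O_0$ in place of $O_\Pi$.
Dividing proves the theorem.
\hfill$\square$

\section{Conclusion and Future Work}

Under marginal contribution utilities, the bounds on the value-of-informing follow from the equilibrium inequality \eqref{eq:key} and the inclusion \eqref{eq:cover}.
For $m\ge2$ messages, they give the tight intervals $[1,m]$ and $[1/2,m+1]$ for the best and worst pure equilibria.
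We have not determined the exact upper bounds for other utility rules.
A similar direct comparison of equilibria may improve the factor $m/\rho$ in Theorem~\ref{thm:gen} for particular rules, such as that of Gairing~\cite{Gairing}.

\end{document}
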